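# Minimax Rates for Correlation Tensor Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Correlation tensor decomposition estimates the pixel-wise correlations of an $L\times L$ image from $M$ independent copies by fitting a semi-symmetric tensor of rank $R$. Deng, Tang, and Qu (2021) give a mean squared error bound of order $\omega^{3/2}R^3/(ML^3)$, where $\omega$ is the largest eigenvalue of the correlation matrix. For standardized sub-Gaussian images and a correctly specified model, we obtain the order $\omega R(L+\omega R)/(ML^4)$, plus the penalty bias and a second-order term $R^2/(M^2L^2)$. A spectral-norm penalty removes the second-order term when $M\ge R$. For sub-Gaussian models with nonnegative residual variances and largest eigenvalue at most $\omega$, we determine the minimax risk up to constants for all $M$, $R$, $L\ge2$ and $2\le\omega\le L^2$. Least squares constrained to this class attains it. At high ranks there is a regime in which the squared error decays only as $M^{-1/2}$. The bounds contain no logarithmic factors and need no incoherence or identifiability. They concern the minimization problem, not a particular algorithm.

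**Keywords:** Covariance estimation; Minimax risk; Oracle inequality; Spatial correlation; Tensor decomposition

## 1. Introduction

Imaging studies often record far more pixels than replicates, so dependence among pixels can be estimated only under structural assumptions. For multimodal breast cancer images, Deng, Tang, and Qu (2021), abbreviated DTQ below, arrange the pixel-wise correlations in a fourth-order tensor and fit a semi-symmetric decomposition of rank $R$. Their Theorem 1 states that, for sub-Gaussian images, a small penalty and sufficiently large $M$ and $L$, the mean squared entrywise error satisfies

$$
d^2(\hat C,C_0)\le \frac{\omega_1^{3/2}R^3}{ML^3}\log\frac1u \tag{1}
$$

with probability at least $1-u$. Here $\omega_1$ is the largest eigenvalue of the correlation matrix. We read (1) up to a factor depending on the sub-Gaussian constant. It leaves open the correct dependence on the rank and on the strength of the correlation.

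Work on neighboring models does not settle this question. Tsiligkaridis and Hero (2013) and Puchkin and Rakhuba (2024) estimate sums of Kronecker products under Gaussian or Hanson–Wright-type assumptions, and Patarusau et al. (2025) treat tensor-train structure. When the covariance has an identity component, the Kronecker-sum bounds on the squared Frobenius error are of order at least $L^2/M$. The present model has only $2RL$ parameters. Ouyang and Yuan (2023) obtain rates linear in $L$ for multiway principal components, assuming completely orthogonal components, isotropic noise, and conditions on rank and signal strength. Han et al. (2024) and Ye and Yau (2026) allow nonorthogonal loadings in CP factor models, under full-rank or identifiability conditions. The model of DTQ imposes none of these restrictions.

In this article, we first prove an oracle inequality for the estimator of DTQ under their distributional assumption. For a correctly specified model, it replaces $\omega_1^{3/2}R^3L$ by $\omega_1R(L+\omega_1R)$, apart from the penalty bias and a second-order term. We show that the second-order term is real at rank one, and that a spectral penalty removes it when $M\ge R$. We then determine the minimax risk when the residual variances are nonnegative and $\omega_1\le\omega$, for every sample size, every rank and every $\omega\in[2,L^2]$. To our knowledge, no matching bounds were previously available for this model.

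Several ingredients come from earlier work. Our entropy bound combines the sign-pattern theorem of Warren (1968), used as in Goldberg and Jerrum (1995), with the packing argument of Dudley (1978). This avoids the logarithm of the ambient dimension in the general covering bound of Zhang and Kileel (2023). The decoupling and self-bounding steps follow Krahmer, Mendelson, and Rauhut (2014). The passage from Gaussian to sub-Gaussian data is a short consequence of van Handel (2025) and Hua, Song, and Tudose (2026), and we claim no novelty for it. Slow rates under trace constraints appear in Koltchinskii and Xia (2015) and Slawski, Li, and Hein (2015). One of our three lower-bound constructions adapts the usual spiked construction, as in Birnbaum et al. (2013).

Section 2 fixes notation, and Section 3 defines the estimators. Section 4 states the results, and Section 5 discusses their limits. All proofs are in the supplementary materials that follow.

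## 2. Notation and Background

Let $L\ge2$, $p=L^2$ and $N=L^4-L^2$. We observe independent copies $x_1,\dots,x_M$ of $x=\mathrm{vec}(X)\in\mathbb R^p$, where the image $X$ has centered pixels of unit variance. A fourth-order tensor is identified with the $p\times p$ matrix indexed by pairs of pixels. The correlation tensor and its sample version are

$$
C_0=\mathbb E\,xx^T,\qquad \bar C=\frac1M\sum_{m=1}^M x_mx_m^T .
$$

The eigenvalues of $C_0$ are $\omega_1\ge\dots\ge\omega_p$. Put $\omega_{p+1}=0$ and $s_k=\sum_{i\le k}\omega_i$. Since $s_p=L^2$, we have $1\le\omega_1\le L^2$.

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. The matrix $B^\circ$ is $B$ with its diagonal set to zero. The error is measured by

$$
d^2(C,C')=N^{-1}\|(C-C')^\circ\|_F^2 .
$$

The letters $K$ and $c$ denote positive absolute constants that may change between occurrences. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide such constants.

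Our distributional condition is the sub-Gaussian hypothesis of DTQ.

**(A)** For all $v\in\mathbb R^p$, $\ \mathbb E\exp(v^Tx)\le\exp(\tau^2v^TC_0v/2)$.

Gaussian images satisfy (A) with $\tau=1$. We do not assume that the whitened pixels are independent.

## 3. Methodology

The semi-symmetric model of rank at most $R$ is

$$
\Omega_R=\Big\{I+T^\circ:\ T=\sum_{r=1}^R u_ru_r^T,\ \ u_r=a^{(r)}\otimes b^{(r)},\ \ a^{(r)},b^{(r)}\in\mathbb R^L\Big\}.
$$

Let $\Omega_R^+$ consist of the elements having such a representation with $\max_iT_{ii}\le1$. These are the factor models with nonnegative residual variances $1-T_{ii}$. The set $\Omega_R^+$ is compact and consists of correlation matrices. Define also

$$
\Theta(R,\omega)=\{C\in\Omega_R^+:\|C\|\le\omega\}.
$$

For a nonnegative penalty $J$ and $\lambda\ge0$, the objective of DTQ is

$$
\mathrm{Loss}(C)=N^{-1}\|(\bar C-C)^\circ\|_F^2+\lambda J(C). \tag{2}
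$$

A minimizer over all of $\Omega_R$ need not exist. We therefore state the error bounds for any fit whose loss is at most that of a comparison tensor. This covers minimizers over any subset of $\Omega_R$ containing that tensor, including the bounded factors used by DTQ.

We also consider two special cases of (2). The first uses the spectral penalty $J(C)=\|C\|$. The second takes $\lambda=0$ and minimizes over $\Theta(R,\omega)$.

## 4. Theoretical Result

### 4.1. Error Bounds for Correlation Tensor Estimation

The first result does not require $C_0$ to belong to the model.

**Theorem 1.** *Let (A) hold, and fix $0\le k\le p$ and $1\le t\le2M$. With probability at least $1-e^{-t}$, all $\hat C,C\in\Omega_R$ with $\mathrm{Loss}(\hat C)\le\mathrm{Loss}(C)$ satisfy*

$$
\begin{aligned}
d^2(\hat C,C_0)\le{}&3d^2(C,C_0)+2\lambda J(C)\\
&+\frac{K\tau^4}{N}\left\{\frac{s_k^2+\omega_1\omega_{k+1}RL+t\omega_1(s_k+R\omega_{k+1})}{M}+\frac{\omega_{k+1}^2R^2L^2}{M^2}\right\}.
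\end{aligned}
$$

The index $k$ is free and is not used by the estimator. The term $s_k^2$ is the cost of estimating the covariance within the leading $k$ eigendirections. The parameter count $RL$ is multiplied only by $\omega_1\omega_{k+1}$. In a correctly specified model, at most $R$ eigenvalues exceed one, which gives the following bounds.

**Corollary 1.** *Let (A) hold, $C_0\in\Omega_R$ and $1\le t\le2M$. Let $\hat C\in\Omega_R$ satisfy $\mathrm{Loss}(\hat C)\le\mathrm{Loss}(C_0)$. With probability at least $1-e^{-t}$, the following hold.*

*(i) For any penalty,*

$$
d^2(\hat C,C_0)\le2\lambda J(C_0)+\frac{K\tau^4}{N}\left\{\frac{\omega_1R(L+\omega_1R+\omega_1t)}{M}+\frac{R^2L^2}{M^2}\right\}.
$$

*(ii) If $M\ge R$, $J(C)=\|C\|$ and $\lambda\ge K_0\tau^2RL/(NM)$ for a suitable absolute constant $K_0$, then*

$$
d^2(\hat C,C_0)\le4\lambda\omega_1+K\tau^4\,\frac{\omega_1R(L+\omega_1R+\omega_1t)}{NM}.
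$$

To compare with (1), take $t=\log(1/u)$ and suppose that the penalty bias is negligible. Since $\omega_1^{1/2}\le L$, part (i) is never worse than (1), up to constants, when $M\ge L$. For fixed $t$ and $M\ge RL/\omega_1$, it is smaller by a factor of order

$$
\min\{R^2\omega_1^{1/2},\ RL\omega_1^{-1/2}\}.
$$

The gain is already $\sqrt L$ when $R=1$ and $\omega_1=L$. With the smallest permitted $\lambda$, part (ii) gives the same gain for every $M\ge R$, and its tuning does not involve $\omega_1$.

For the unpenalized fit, some second-order term is unavoidable.

**Proposition 1.** *Let $x\sim\mathcal N(0,I)$, $R=1$, $\lambda=0$ and $M\le L$, with $L$ larger than an absolute constant. Let $\hat C$ minimize (2) over a subset of $\Omega_1$ that contains every element with factor entries in $[-1,1]$. With probability at least $0.9$,*

$$
d^2(\hat C,C_0)\ge cL^2/(NM^2).
$$

This exceeds the order in (1) by the factor $L/M$. Thus (1) cannot hold for the unpenalized fit when $L/M\to\infty$, even if $M\to\infty$.

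### 4.2. Minimax Rate

Let $\mathcal P(R,\omega)$ be the set of laws satisfying (A) with $\tau=2$ and having $C_0\in\Theta(R,\omega)$. Define

$$
\psi=\min\left\{\frac{\omega R\{L+\omega\min(R,L)\}}{M},\ \ \frac{L^4}{M},\ \ \frac{\omega L^{5/2}}{\sqrt M},\ \ R\omega^2,\ \ \omega L^2\right\}. \tag{3}
$$

**Theorem 2.** *For all integers $L\ge2$ and $M,R\ge1$, and all $2\le\omega\le L^2$,*

$$
\frac{c\,\psi}{N}\ \le\ \inf_{\tilde C}\ \sup_{\mathcal P(R,\omega)}\mathbb E\,d^2(\tilde C,C_0)\ \le\ \frac{K\psi}{N},
$$

*where the infimum is over all estimators. A minimizer of (2) over $\Theta(R,\omega)$ with $\lambda=0$ attains the upper bound. For $R\ge2$, the lower bound holds within the Gaussian laws.*

Suppose first that $R\le L$, $R\omega\le L^2$ and $M\ge R+L/\omega$. The first term in (3) is then the smallest up to constants, so the minimax risk has order

$$
\frac{\omega R}{ML^3}+\frac{\omega^2R^2}{ML^4}.
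$$

In this range, Corollary 1(ii) attains the optimal rate in probability without knowledge of $\omega$. The unpenalized estimator does so once $M\ge RL/\omega$ as well.

The behavior changes when $\omega<L$ and $R\omega>L^2$. Put $y_0=\min(L/\omega,\,R\omega/L^2)>1$. Then

$$
\psi\asymp
\begin{cases}
\omega L^2, & M\le L,\\
\omega L^{5/2}M^{-1/2}, & L\le M\le Ly_0^2,\\
\min(L^4,\omega^2RL)/M, & M\ge Ly_0^2 .
\end{cases}
$$

In the middle range, the squared error of every estimator decays at best as $M^{-1/2}$ in the worst case, and the optimal rate does not depend on the rank.

## 5. Discussion

The error of correlation tensor decomposition depends on how the spectrum of $C_0$ splits into leading eigenvalues and a bounded remainder. Using this split gives the improved upper bounds, and Theorem 2 shows that the resulting worst-case rate is optimal over $\mathcal P(R,\omega)$.

Three questions remain. First, we do not show that an efficient algorithm reaches the required loss value. Second, Proposition 1 establishes sharpness of the second-order term only at rank one. Third, Theorem 2 does not cover $\omega<2$ or models with negative residual variances, although Theorem 1 applies to both.

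## Supplementary Materials

Write $[Z]_t=(\mathbb E|Z|^t)^{1/t}$. Let $G,G'$ be independent $p\times M$ matrices with independent standard normal entries. Put

$$
\mathcal D_R=\{C-C':C,C'\in\Omega_R\}.
$$

This set is closed under scalar multiplication. It is the image of $\mathbb R^{4RL}$ under a polynomial map of degree four.

### S.1. Auxiliary Results

We use Dudley's entropy integral, Gaussian concentration, and Chevet's inequality $\mathbb E\|BG\|\le\|B\|_F+\sqrt M\|B\|$; see Vershynin (2018). We also use the following results, in which $g$ is a standard Gaussian vector.

* **Warren (1968).** If $\ell\ge n$, then $\ell$ real polynomials of degree at most $D$ in $n$ variables realize at most $(4eD\ell/n)^n$ sign patterns in $\{-1,1\}^\ell$.
* **van Handel (2025, Theorem 1.1).** Suppose $z$ is centered and $\mathbb P(|v^Tz|>y)\le2e^{-y^2/2}$ for all unit $v$ and $y\ge0$. Then $\mathbb Ef(z)\le\mathbb Ef(c_0g)$ for all convex $f$, where $c_0$ is absolute.
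* **Hua, Song, and Tudose (2026, Proposition 3.3).** Suppose $z$ is centered and finitely supported, and $\mathbb Ef(z)\le\mathbb Ef(g/2)$ for all convex $f$. Then there is a coupling with $\mathbb E(g\mid z)=z$ in which the law of $g$ given $z$ has a smooth, positive, log-concave density relative to the standard Gaussian law.
* **Brascamp and Lieb (1976).** A law with such a relative density has covariance at most $I$.
* **Tropp (2012, Theorem 1.3).** Independent centered symmetric $p\times p$ matrices $U_m$ with $\|U_m\|\le1$ satisfy $\mathbb P(\|\sum_{m\le M}U_m\|\ge y)\le2pe^{-y^2/(8M)}$.

**Lemma S1.** *Let $\mathcal T\subset\mathcal D_R$ be bounded, $j\in\{1,2\}$ and $t\ge1$. For fixed conformable matrices $B_1,B_2$,*

$$
\Big[\sup_{\Delta\in\mathcal T}|\langle G,B_1\Delta^jB_2\rangle|\Big]_t\le K\sqrt{RL+t}\ \sup_{\Delta\in\mathcal T}\|B_1\Delta^jB_2\|_F .
$$

*Proof.* The matrices $B_1\Delta^jB_2$ are values of a polynomial map $F$ of degree at most eight in $n=4RL$ variables. Let $\mathcal S$ be the set of normalized nonzero values of $F$. Fix $0<\epsilon\le2$, and take $\mathcal N\ge2$ points of $\mathcal S$ at mutual distance at least $\epsilon$.

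A Gaussian hyperplane separates a given pair with probability equal to their angle divided by $\pi$, hence at least $\epsilon/\pi$. Draw $\ell=n+\lceil2\pi\epsilon^{-1}\log\mathcal N\rceil$ independent hyperplanes, with normals $g_i$. By a union bound, with positive probability they separate all pairs and contain none of the points. The polynomials $\langle g_i,F(\cdot)\rangle$ then realize at least $\mathcal N$ sign patterns. Warren's theorem gives $\mathcal N\le(32e\ell/n)^n$.

For $y=n^{-1}\log\mathcal N$, this implies $y\le\log(K/\epsilon)+\log(1+y)$. Since $\log(1+y)\le1+y/2$, we obtain $\log\mathcal N\le2n\log(K/\epsilon)$.

Dudley's integral now gives $\mathbb E\sup_{v\in\mathcal S}|\langle G,v\rangle|\lesssim\sqrt n$. This supremum is 1-Lipschitz in $G$, so its $t$th moment norm is at most $K\sqrt{n+t}$. Rescaling proves the lemma. ∎

**Lemma S2.** *Every $\Delta\in\mathcal D_R$ satisfies $\|\Delta\|_*\le\sqrt{8R}\,\|\Delta\|_F$.*

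*Proof.* Write $\Delta=B^\circ$ with $\mathrm{rank}(B)\le2R$. We remove the diagonal by averaging, as in Bhatia (2000). If $S$ is a diagonal matrix of independent random signs, then $\Delta=\mathbb E(B-SBS)$. The matrix $B-SBS$ has rank at most $4R$, and $\mathbb E\|B-SBS\|_F^2=2\|\Delta\|_F^2$. The claim follows from the Jensen and Cauchy–Schwarz inequalities. ∎

For every seminorm $\varphi$ on symmetric matrices and $t\ge1$, we have the standard decoupling inequality

$$
[\varphi(GG^T-MI)]_t\le[\varphi(GG'^T+G'G^T)]_t. \tag{S1}
$$

Indeed, $GG^T-MI=\mathbb E(GG^T-G'G'^T\mid G)$. Replacing $(G,G')$ by $(G+G',G-G')/\sqrt2$ shows that $GG^T-G'G'^T$ has the law of $GG'^T+G'G^T$.

**Lemma S3.** *Let $z_1,\dots,z_M$ be independent copies of a centered vector $z\in\mathbb R^p$ with $\mathbb Ee^{v^Tz}\le e^{\tau^2\|v\|^2/2}$ for all $v$. For every seminorm $\varphi$ and $t\ge1$,*

$$
\Big[\varphi\Big(\frac1M\sum_m z_mz_m^T-\mathbb Ezz^T\Big)\Big]_t\le K\tau^2\Big\{\frac1M[\varphi(GG'^T+G'G^T)]_t+\sup_V[\varphi(\bar V)]_t\Big\}.
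$$

*Here $\bar V=M^{-1}\sum_m(V_m-\mathbb EV)$ for independent copies $V_m$ of $V$, and the supremum is over random matrices with $0\preceq V\preceq I$.*

*Proof.* Condition $z$ on an increasing sequence of finite partitions generating the Borel sets. The conditional means satisfy the same exponential bound and converge to $z$ in every moment norm. It therefore suffices to treat finitely supported $z$.

Put $\kappa=2c_0\tau$. By van Handel's theorem, $z/\kappa$ is dominated by $g/2$ in convex order. The next two cited results give a coupling with $\mathbb E(g\mid z)=z/\kappa$ and $V=\mathrm{cov}(g\mid z)\preceq I$. Thus $zz^T/\kappa^2=\mathbb E(gg^T\mid z)-V$.

Take $M$ independent copies of this coupling, and let $G$ have columns $g_m$. Then

$$
\frac1{\kappa^2}\Big(\frac1M\sum_m z_mz_m^T-\mathbb Ezz^T\Big)=\frac1M\mathbb E(GG^T-MI\mid z_1,\dots,z_M)-\bar V .
$$

Apply Jensen's inequality and (S1). ∎

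### S.2. A Uniform Deviation Inequality

Fix $0\le k\le p$ and $1\le t\le2M$. Put $s=s_k$, $\nu=\omega_{k+1}$, $W=\bar C-C_0$, and

$$
\alpha^2=\frac{s^2+\omega_1\nu RL+t\omega_1(s+R\nu)}{M}+\frac{\nu sRL}{M^2},\qquad \beta=\frac{\nu RL}{M}.
$$

**Proposition S1.** *Under (A), the variable*

$$
\xi=\sup_{\Delta\in\mathcal D_R\setminus\{0\}}\frac{|\langle W,\Delta\rangle|}{\alpha\|\Delta\|_F+\beta\|\Delta\|}
$$

*satisfies $[\xi]_t\le K_1\tau^2$ for an absolute constant $K_1$.*

*Proof.* Let $\mathcal T=\{\Delta\in\mathcal D_R:\alpha\|\Delta\|_F+\beta\|\Delta\|\le1\}$. All suprema over $\Delta$ below are over $\mathcal T$. Put $n_t=RL+t$ and $\rho=\sup\|\Delta\|$. We have

$$
\sup\|\Delta\|_F\le\frac1\alpha,\qquad \nu n_t(M\omega_1+s)\le M^2\alpha^2,\qquad \nu n_t\rho\le3M. \tag{S2}
$$

The second inequality follows term by term. For the third, $\nu RL\rho=M\beta\rho\le M$. Also $\alpha^2\ge t\nu^2/M$, so $\nu t\rho\le\nu t/\alpha\le\sqrt{tM}\le2M$.

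Write $A=C_0^{1/2}=A_1+A_2$, where $A_1$ retains the leading $k$ eigendirections. Then

$$
\|A_1\|_F^2=s,\qquad \|A_1\|^2\le\min(\omega_1,s),\qquad \|A_2\|^2=\nu .
$$

With $A^\dagger$ the pseudoinverse, $z=A^\dagger x$ satisfies the hypothesis of Lemma S3, and $x=Az$ almost surely. Apply that lemma with $\varphi(B)=\sup|\langle B,A\Delta A\rangle|$. Its left side is $[\xi]_t$. It remains to bound the two terms in braces by absolute constants.

*The Gaussian term.* Put $Y_i=A_iG$ and $Y_i'=A_iG'$. Since

$$
\langle GG'^T+G'G^T,A\Delta A\rangle=2\sum_{i,j=1}^2\langle Y_i,\Delta Y_j'\rangle,
$$

it suffices to show that $Q_{ij}=\sup|\langle Y_i,\Delta Y_j'\rangle|$ satisfies $[Q_{ij}]_t\lesssim M$.

First, $Q_{11}\le\|Y_1Y_1'^T\|_F/\alpha$. Given $G'$, this Frobenius norm has second moment $s\|Y_1'\|_F^2$. As a function of $G$, its Lipschitz constant is at most $\sqrt{\omega_1}\|Y_1'\|_F$. Gaussian concentration and $t\le2M$ also give $[\|Y_1'\|_F]_t\lesssim\sqrt{Ms}$. Hence

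$$
[Q_{11}]_t\lesssim(\sqrt s+\sqrt{t\omega_1})\sqrt{Ms}/\alpha\lesssim M.
$$

Next, Chevet's inequality and concentration give $[\|Y_1'\|]_t\lesssim\sqrt{M\omega_1}+\sqrt s$. Apply Lemma S1, conditionally on $G'$, to $\langle G,A_2\Delta Y_1'\rangle$. By (S2),

$$
[Q_{21}]_t\lesssim\sqrt{n_t\nu}\,(\sqrt{M\omega_1}+\sqrt s)/\alpha\lesssim M.
$$

The variable $Q_{12}$ has the same law as $Q_{21}$.

For the last block, let $Z=\sup\|\Delta Y_2\|_F$, which has finite moments. Lemma S1 gives $[Q_{22}]_t\lesssim\sqrt{n_t\nu}\,[Z]_t$. With $B_\Delta=A_2\Delta^2A_2$,

$$
\|\Delta Y_2\|_F^2=M\,\mathrm{tr}B_\Delta+\langle GG^T-MI,B_\Delta\rangle .
$$

Moreover, $\mathrm{tr}B_\Delta\le\nu/\alpha^2$ and $\|B_\Delta G\|_F\le\sqrt\nu\,\rho Z$. Apply (S1), and then Lemma S1 with $j=2$ to $\langle G',B_\Delta G\rangle$, conditionally on $G$. This gives

$$
[Z]_t^2\le[Z^2]_t\le M\nu/\alpha^2+K\sqrt{n_t\nu}\,\rho\,[Z]_t .
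$$

Thus $[Z]_t\lesssim\sqrt{M\nu}/\alpha+\sqrt{n_t\nu}\,\rho$. By (S2) and $\nu\le\omega_1$,

$$
[Q_{22}]_t\lesssim\nu\sqrt{n_tM}/\alpha+n_t\nu\rho\lesssim M.
$$

*The bounded term.* Write $A\Delta A=A_1\Delta A_1+A_2\Delta A+A_1\Delta A_2$. Lemma S2 gives

$$
\varphi(\bar V)\le\alpha^{-1}\big\{\|A_1\bar VA_1\|_F+2\sqrt{8R\omega_1\nu}\,\|\bar V\|\big\}.
$$

Since $\|V_m-\mathbb EV\|\le1$, Hölder's inequality for Schatten norms yields

$$
\|A_1(V_m-\mathbb EV)A_1\|_F\le\|A_1^2\|_F\le\sqrt{\omega_1s}.
$$

Independence bounds the mean of $\|A_1\bar VA_1\|_F$ by $\sqrt{\omega_1s/M}$. The bounded differences inequality then gives

$$
[\|A_1\bar VA_1\|_F]_t\lesssim\sqrt{t\omega_1s/M}\le\alpha .
$$

Tropp's inequality and $\log(2p)\lesssim L$ give $[\|\bar V\|]_t\lesssim\sqrt{(L+t)/M}$. Finally, $\omega_1\nu R(L+t)/M\le\alpha^2$. Therefore $[\varphi(\bar V)]_t\lesssim1$. ∎

### S.3. Proofs for Section 4.1

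**Proof of Theorem 1.** By Markov's inequality, $\xi\le eK_1\tau^2$ with probability at least $1-e^{-t}$. Put $\Delta=\hat C-C$. The tensors $\hat C,C,C_0$ all have unit diagonal, so expanding the loss inequality gives

$$
\|\hat C-C_0\|_F^2\le\|C-C_0\|_F^2+2\langle W,\Delta\rangle+N\lambda\{J(C)-J(\hat C)\}. \tag{S3}
$$

By the definition of $\xi$,

$$
2\langle W,\Delta\rangle\le2\xi(\alpha+\beta)\|\Delta\|_F\le\tfrac14\|\Delta\|_F^2+4\xi^2(\alpha+\beta)^2 .
$$

Also $\|\Delta\|_F^2\le2\|\hat C-C_0\|_F^2+2\|C-C_0\|_F^2$. Consequently,

$$
\|\hat C-C_0\|_F^2\le3\|C-C_0\|_F^2+2N\lambda J(C)+8\xi^2(\alpha+\beta)^2 .
$$

The last term in $\alpha^2$ is at most $s^2/M+\beta^2$. This proves the theorem. ∎

**Proof of Corollary 1.** If $C_0=I+T^\circ$, then $C_0\preceq I+T$, because $T$ has a nonnegative diagonal. Since $\mathrm{rank}(T)\le R$, the choice $k=\min(R,p)$ gives $\nu\le1$ and $s\le R\omega_1$. Part (i) follows from Theorem 1 with $C=C_0$.

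For (ii), take $K_0=2eK_1$, so that $2\xi\beta\le N\lambda$ on the same event. Use $\|\Delta\|\le\|\hat C\|+\omega_1$ in (S3). The terms involving $\|\hat C\|$ have a nonpositive sum, which leaves

$$
\|\Delta\|_F^2\le2\xi\alpha\|\Delta\|_F+2N\lambda\omega_1 .
$$

Hence $\|\Delta\|_F^2\le4\xi^2\alpha^2+4N\lambda\omega_1$. When $M\ge R$, we have $\nu sRL/M^2\le\omega_1RL/M$. Therefore

$$
\alpha^2\lesssim\omega_1R(L+\omega_1R+\omega_1t)/M, \tag{S4}
$$

which proves (ii). ∎

**Proof of Proposition 1.** Let $y\in\mathbb R^L$ be the first row of the first image. Put

$$
u=e_1\otimes\mathrm{sign}(y)/\sqrt L,\qquad \Delta_0=(uu^T)^\circ,\qquad \gamma=L/(4M).
$$

Then $\|\Delta_0\|_F\le1$, and

$$
M\langle\bar C,\Delta_0\rangle=(\|y\|_1^2-\|y\|_2^2)/L+\zeta .
$$

Given $y$, the variable $\zeta$ is centered and has variance at most $2M\le2L$. The first term divided by $L$ tends in probability to $2/\pi>1/2$. Thus, for large $L$, we have $\langle\bar C,\Delta_0\rangle\ge2\gamma$ with probability at least $0.97$.

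The tensor $I+\gamma\Delta_0$ has factors $e_1$ and $\mathrm{sign}(y)/(2\sqrt M)$, so it is feasible. Comparing its loss with that of $\hat C=I+\Delta$ gives

$$
2\langle\bar C,\Delta\rangle-\|\Delta\|_F^2\ge3\gamma^2 .
$$

Apply Proposition S1 with $R=1$, $k=0$ and $t=2$. Here $\alpha+\beta\le3L/M$, and $\xi\le4K_1$ with probability at least $15/16$. Since $\langle\bar C,\Delta\rangle=\langle W,\Delta\rangle$, on both events we obtain

$$
3\gamma^2\le24K_1(L/M)\|\Delta\|_F .
$$

Hence $\|\Delta\|_F\gtrsim L/M$. ∎

### S.4. Upper Bound in Theorem 2

Let $\Delta=\hat C-C_0$. Both tensors are positive semidefinite, with trace $L^2$ and spectral norm at most $\omega$. Therefore $\|\Delta\|\le\omega$ and $\|\Delta\|_F^2\le2\omega L^2$. Lemma S2 and $\|\Delta\|_F^2\le\|\Delta\|_*\|\Delta\|$ also give $\|\Delta\|_F^2\le8R\omega^2$. These are the last two terms of (3).

By (S3) and Proposition S1 with $t=2$, for each $k$,

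$$
\|\Delta\|_F^2\le2\xi(\alpha\|\Delta\|_F+\beta\omega),\qquad\text{so}\qquad \mathbb E\|\Delta\|_F^2\lesssim\alpha^2+\beta\omega .
$$

The choice $k=p$ gives $L^4/M$. The choice $k=0$ gives $\omega^2RL/M$, which covers the first term of (3) when $R>L$. If $R\le L$ and $M\ge R$, the choice $k=R$ and (S4) give $\omega R(L+\omega R)/M$. If $R\le L$ and $M<R$, this last quantity already exceeds $R\omega^2$.

It remains to prove the third bound. For $M<L$, it exceeds $\omega L^2$, so assume $M\ge L$. Apply Proposition S1 with rank one, $k=0$ and $t=2$. It provides a variable $\xi'$ with $\mathbb E\xi'\lesssim1$ such that

$$
|\langle W,(uu^T)^\circ\rangle|\le3\xi'\omega\sqrt{L/M}\,\|u\|^2\qquad\text{for all }u=a\otimes b .
$$

Each element of $\Omega_R^+$ has a representation with $\sum_r\|u_r\|^2=\mathrm{tr}\,T\le L^2$. Summing over the components of $\hat C$ and $C_0$ gives

$$
\mathbb E\|\Delta\|_F^2\le2\,\mathbb E\langle W,\Delta\rangle\lesssim\omega L^2\sqrt{L/M}. \qquad ∎
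$$

### S.5. Lower Bound in Theorem 2

Let $\mathfrak R$ be $N$ times the minimax risk. Let $\mathrm{ham}$ denote Hamming distance.

**Lemma S4.** *Let $\mathcal G\subset\{-1,1\}^\mu$, with $\mu\ge1$, have at least $2^{0.8\mu}$ elements. For $\sigma\in\mathcal G$, let $P_\sigma\in\mathcal P(R,\omega)$ have correlation tensor $C_\sigma$. Suppose that, for all $\sigma,\sigma'\in\mathcal G$,*

$$
M\,\mathrm{KL}(P_\sigma,P_{\sigma'})\le\mu/20,\qquad \|C_\sigma-C_{\sigma'}\|_F^2\ge\delta^2\,\mathrm{ham}(\sigma,\sigma').
$$

*Then $\mathfrak R\ge\mu\delta^2/200$.*

*Proof.* A Hamming ball of radius $\mu/10$ has at most $2^{0.47\mu}$ points. Greedy selection gives $\mathcal N\ge2^{0.33\mu}$ elements of $\mathcal G$ at mutual distance greater than $\mu/10$. In particular, $\mathcal N\ge2$ and $\log\mathcal N\ge\mu/5$. The divergences between the corresponding sample laws are at most $(\log\mathcal N)/4$.

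Every test has maximal error probability at least $1/5$. For $\mathcal N\ge16$, this follows from Fano's inequality. For $\mathcal N<16$, it follows from Pinsker's inequality applied to two hypotheses. The reduction from estimation to testing (Tsybakov 2009, Chapter 2) now gives $\mathfrak R\ge\frac15\cdot\frac14\cdot\mu\delta^2/10$. ∎

We also use an elementary rounding fact. Given positive integers $\bar w_1,\bar w_2$, there are positive integers $w_i\le\bar w_i$ with

$$
\tfrac12\min(\omega,\bar w_1\bar w_2)\le w_1w_2\le\omega. \tag{S5}
$$

To see this, start from $(1,1)$, increase one coordinate at a time toward $(\bar w_1,\bar w_2)$, and stop before the product exceeds $\omega$. Each step at most doubles the product.

**Construction A: correlations between blocks.** Let $n,q,D$ be positive integers satisfying

$$
n\le L,\qquad 2qD\le L,\qquad nqD\le L^2/\omega,\qquad 2nqD^2\le R. \tag{S6}
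$$

We show that

$$
\mathfrak R\gtrsim\omega^2nq\min(nD^2/M,\,1). \tag{S7}
$$

By (S6), $\lfloor L/n\rfloor\lfloor L/(2qD)\rfloor\ge\omega/8$. Using (S5), choose $n$ disjoint groups of $w_1$ rows and $2qD$ disjoint groups of $w_2$ columns, with $w=w_1w_2\in[\omega/16,\omega]$. Let $\Phi_1,\Phi_2$ be their membership matrices, and put $\Phi=\Phi_1\otimes\Phi_2$. Then $\Phi^T\Phi=wI$.

On the column groups, place $q$ disjoint copies of the complete bipartite graph with $D$ vertices on each side. This graph is $D$-regular and has $qD^2$ edges. Give each edge $\{i,j\}$ a symmetric $n\times n$ matrix $H_{ij}$ with $\|H_{ij}\|\le1/(2D)$. Define

$$
\begin{aligned}
\Gamma&=I+\sum_{\{i,j\}}H_{ij}\otimes(e_ie_j^T+e_je_i^T)\\
&=\frac12\sum_{\{i,j\}}\sum_{\pm}\big(D^{-1}I\pm H_{ij}\big)\otimes(e_i\pm e_j)(e_i\pm e_j)^T .
\end{aligned}
$$

The first expression shows that $\Gamma$ has unit diagonal. The second shows that $I/2\preceq\Gamma\preceq3I/2$. Diagonalizing each $D^{-1}I\pm H_{ij}$ also writes $\Gamma$ as a sum of $2nqD^2$ terms $uu^T$ with product vectors $u$.

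Put $T=\Phi\Gamma\Phi^T/2$ and $C=I+T^\circ$. The diagonal of $T$ equals $1/2$ on the covered pixels and zero elsewhere, so $C\in\Omega_R^+$. The range of $\Phi$ is invariant under $C$, which acts there as $(w\Gamma+I)/2$. All other eigenvalues of $C$ equal $1/2$ or $1$. Hence $\|C\|\le\max(1,1/2+3w/4)\le\omega$.

Now take $H_{ij}=\epsilon S_{ij}$, where the $S_{ij}$ are symmetric sign matrices. There are $\mu=qD^2n(n+1)/2$ free signs. A uniformly random symmetric sign matrix has expected norm $O(\sqrt n)$ (Vershynin 2018, Section 4.4). Thus at least nine tenths of these matrices have norm at most $K_2\sqrt n$, for an absolute constant $K_2$. Requiring this on every edge leaves at least $0.9^{qD^2}2^\mu\ge2^{0.8\mu}$ sign vectors. Set

$$
\epsilon^2=\min\{1/(640M),\ 1/(4K_2^2nD^2)\},\qquad P_\sigma=\mathcal N(0,C_\sigma).
$$

For two such hypotheses,

$$
8\epsilon^2\,\mathrm{ham}(\sigma,\sigma')\le\|\Gamma-\Gamma'\|_F^2\le16\epsilon^2\mu,\qquad \|C-C'\|_F=\frac w2\|\Gamma-\Gamma'\|_F .
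$$

The sum of the two directed Kullback–Leibler divergences is

$$
\tfrac12\mathrm{tr}\{C^{-1}(C-C')C'^{-1}(C-C')\}.
$$

The difference $C-C'$ is supported on the range of $\Phi$, where both matrices have eigenvalues at least $w/4$. This sum is therefore at most $2\|\Gamma-\Gamma'\|_F^2\le32\epsilon^2\mu$. Lemma S4 applies with $\delta^2=2w^2\epsilon^2$ and proves (S7).

**Construction B: loading directions.** Suppose that $R\le L$ and $\omega\le L$. We show that

$$
\mathfrak R\gtrsim\min(\omega RL/M,\ R\omega^2). \tag{S8}
$$

Put $h=\lfloor L/2\rfloor$, $\gamma^2=\omega/(2L)$ and $\epsilon^2=\min\{\gamma^2,1/(80M)\}$. For $\sigma_r\in\{-1,1\}^h$, take $a^{(r)}=e_r$ and $b^{(r)}=(\gamma\mathbf 1_h,\epsilon\sigma_r)$, appending a zero if $L$ is odd. Use Gaussian laws, with $\mu=Rh$.

The rows of the image are independent. For $r\le R$, row $r$ has covariance $\Lambda+b^{(r)}b^{(r)T}$, where $\Lambda$ is diagonal, does not depend on $\sigma$, and satisfies $I/2\preceq\Lambda\preceq I$. Since $\|b^{(r)}\|^2\le\omega/2$, the correlation tensor belongs to $\Theta(R,\omega)$.

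For two choices $b,b'$ in one row, the vectors $v=\Lambda^{-1/2}b$ and $v'=\Lambda^{-1/2}b'$ have equal norms. The divergence for that row equals

$$
\frac{\|v\|^4-\langle v,v'\rangle^2}{2(1+\|v\|^2)}\le\frac12\|v-v'\|^2\le\|b-b'\|^2\le4h\epsilon^2 .
$$

The total divergence is at most $4\mu\epsilon^2$. The entries linking the two halves of each row give the separation $\delta^2=8h\gamma^2\epsilon^2$. Lemma S4 proves (S8).

**Construction C: one correlated block.** We show that $\mathfrak R\gtrsim\omega^2/M$ when $R=1$. By the rounding argument, choose a rectangle of $w$ pixels with $\max(2,\omega/2)\le w\le\omega$. With probability $\theta$, give all its pixels one common random sign. Otherwise, give them independent signs. All remaining pixels are independent signs.

Take $\theta\in\{1/2,1/2+\epsilon\}$, with $\epsilon^2=1/(120M)$. If $u$ is the indicator of the rectangle, then $C=I+\theta(uu^T)^\circ\in\Theta(1,\omega)$. Since $1/4\le\theta\le3/4$,

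$$
\mathbb Ee^{v^Tx}\le\exp\{(\langle u,v\rangle^2+\|v\|^2)/2\}\le\exp(2v^TCv).
$$

Thus (A) holds with $\tau=2$. By data processing, the divergence between the two laws is at most that between the two Bernoulli mixing variables, which is at most $6\epsilon^2$. Lemma S4, with $\mu=1$ and $\delta^2=w(w-1)\epsilon^2$, proves the claim.

**Choice of parameters.** Put $R_*=\min(R,L^2/\omega)\ge1$.

*Case 1: $R_*\le L$.* If $R\ge2$, use (S7) with $q=D=1$ and $n=\max(1,\lfloor R_*/2\rfloor)$. If $R=1$, use Construction C. In either case,

$$
\mathfrak R\gtrsim\min(\omega^2R_*^2/M,\ \omega^2R_*).
$$

If $R_*=L^2/\omega$, the right side is $\min(L^4/M,\omega L^2)\ge\psi$. Otherwise $R_*=R\le L$. The right side is then at least $\psi/2$ when $R\omega\ge L$. When $R\omega<L$, Construction B applies, and the right side of (S8) is at least $\psi/2$.

*Case 2: $R_*>L$.* Now $R>L$ and $2\le\omega<L$, so the first term of (3) is at most $2\omega^2RL/M$. Put $n=\lfloor L/2\rfloor$, $\kappa=L/\omega>1$ and $\varrho=R/L>1$. Conditions (S6) hold whenever $qD\le\kappa$ and $qD^2\le\varrho$.

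If $M\le L$ or $\varrho\le\kappa$, take $D=1$ and $q=\lfloor\min(\kappa,\varrho)\rfloor$. Then (S7) gives

$$
\mathfrak R\gtrsim\min(\omega L^2,R\omega^2)\min(L/M,1).
$$

The right side is at least $\psi$ when $M\le L$. In the other case it equals $\omega^2RL/M\ge\psi/2$.

Finally, suppose that $M>L$ and $\varrho>\kappa$. Put

$$
y=\min\{\kappa,\sqrt{M/L},\varrho/\kappa\}>1,\qquad D=\lfloor y\rfloor,\qquad q=\lfloor\kappa/D\rfloor .
$$

Then $q\ge1$, $qD\le\kappa$, $qD^2\le\kappa D\le\varrho$ and $nD^2\le M$. By (S7),

$$
\mathfrak R\gtrsim\frac{\omega L^3y}{M}=\min\left\{\frac{L^4}{M},\ \frac{\omega L^{5/2}}{\sqrt M},\ \frac{\omega^2RL}{M}\right\}\ge\frac\psi2 .
$$

These cases cover all parameters. Only Construction C is non-Gaussian, and it is used only for $R=1$. This completes the proof of Theorem 2. ∎
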